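# Submodular Maximization over Integer Lattice: A Short Proof of the (1 − 1/e) Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Soma, Kakimura, Inaba and Kawarabayashi (Soma et al., 2014) that a monotone submodular function over integer lattice can be maximized within a factor $1-1/e$ under a knapsack constraint.

We give a short, self-contained proof, which separates the three most expensive coordinates of an optimal solution from the rest. Some two of the three retain $2/3$ of their joint value, and the budget of the third lets the greedy procedure collect $1-1/e$ of the remaining value. Since $2/3>1-1/e$, the theorem follows. The proof never examines a step that fails to fit in the budget, and it also improves the original running time.

## 1. Introduction

Alon et al. (Alon et al., 2012) asked how an advertiser should divide a budget among media channels so as to reach as many customers as possible. A channel can be bought several times, so a solution is an integer vector rather than a set. Soma et al. (Soma et al., 2014) recognized this as an instance of monotone submodular maximization over integer lattice under a knapsack constraint. Their main theorem gives a $(1-1/e)$-approximation for the general problem in $O(B^5|S|^4\theta)$ time, where $B$ is the budget, $S$ is the set of coordinates, and $\theta$ is the time to evaluate the objective.

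Their algorithm follows the scheme developed for set functions (Khuller et al., 1999; Sviridenko, 2004): guess three pieces of an optimal solution and extend them greedily. For set functions, two guesses were later shown to suffice (Kulik et al., 2021; Feldman et al., 2023). The analysis of Feldman et al. is the simplest we know. The existing proofs spend their effort on the following issues.

1. The *blocked step*. The greedy estimate breaks down once part of the optimum stops fitting in the budget. Soma et al. and Feldman et al. locate the first such failure in the run, and make separate provision for runs that have none.

2. *Paying for the blocked step*. The blocked piece depends on the run. The guess is therefore chosen by value from the whole optimum, and a further argument shows that it pays for whichever piece is blocked. Kulik et al. proceed differently, using a differential comparison lemma, the log-sum inequality and three cases.

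3. *The lattice*. A blocked increment may overshoot the optimal level of its coordinate. Soma et al. exclude this by repeatedly modifying the instance. Alternatively, one can first reduce to a set function, with one element for each level of each coordinate, and then apply the result of Feldman et al.

### Our Contribution

We avoid all three issues by splitting the optimum according to *cost*, before the greedy procedure starts. Call its three most expensive coordinates the *head* $h$, and the remainder the *tail*. Start the procedure from the best two coordinates of the head. The omitted coordinate costs at least as much as any coordinate of the tail, so each of those still fits until the procedure has spent the cost of the entire tail. The standard greedy estimate then gives a solution of value at least

$$\frac23\,f(h)+\Bigl(1-\frac1e\Bigr)\bigl(\mathrm{OPT}-f(h)\bigr)\ \ge\ \Bigl(1-\frac1e\Bigr)\mathrm{OPT}. \tag{1}$$

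This yields the following.

- We prove the theorem of Soma et al. directly on the lattice, using no outside result. There is no blocked step to locate or pay for, and no case distinction on how the run ends.

- We need only two guessed coordinates. For costs at least $1$, the running time becomes $O(B^4|S|^3\theta)$. The proof also applies to the original algorithm of Soma et al.

Several ingredients are borrowed. Feldman et al. compare the greedy solution with the optimum minus one element, whose cost serves as slack. Our Lemma A.1 is a form of their Lemma 5 (numbered as in the arXiv version), and its contraction estimate goes back to (Nemhauser et al., 1978). A most expensive element is set aside in (Yaroslavtsev et al., 2020; Kulik et al., 2021; Feldman et al., 2023; Wang, 2025). An estimate shaped like (1) closes one of the three cases of Kulik et al., and Wang uses a similar decomposition to obtain the ratio $1/2$ for $k$-submodular functions. Those analyses select their guesses by value from the whole optimum. What we add is the choice of the head by cost alone, with (1) as the entire analysis.

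We do not claim the fastest algorithm. For set functions on $n$ elements, Jiang et al. (Jiang et al., 2026) attain $1-1/e$ with $O(n^2)$ queries, through a much longer analysis.

Section 2 states the theorem and the algorithm, Section 3 applies them to budget allocation, and Section 4 concludes. Appendix A proves the theorem, and Appendix B proves the two auxiliary statements of Section 2.

## 2. Maximization over Integer Lattice with Two Guesses

Fix a finite set $S$, capacities $c\in\mathbf Z_+^S$, costs $w\in\mathbf R_+^S$ and a budget $B\in\mathbf Z_+$. Put $D:=\{x\in\mathbf Z^S:0\le x\le c\}$, and write $\vee$ and $\wedge$ for the coordinate-wise maximum and minimum. The objective $f:D\to\mathbf R_+$ is *monotone*, meaning that $f(x)\le f(y)$ whenever $x\le y$. It is also *submodular*, meaning that

$$f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)\qquad(x,y\in D).$$

Soma et al. normalize $f(0)=0$, which implies nonnegativity. No concavity along a coordinate is assumed. An oracle evaluates $f$ in time $\theta$.

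A vector $b\in D$ is *feasible* if $w\cdot b\le B$, and we seek a feasible vector of maximum value. A coordinate of cost zero can be fixed at its capacity, so we take all costs to be positive. Let

$$L:=\max_{s\in S}\ \min\{c(s),\lfloor B/w(s)\rfloor\}$$

be the highest level that a feasible vector can reach. We assume $L\ge1$, since otherwise only $0$ is feasible.

**Theorem 2.1.** *A feasible vector whose value is at least $1-1/e$ times the optimum can be found in $O(L^4|S|^4\theta)$ time. If $w(s)\ge1$ for all $s\in S$, the time is also $O(B^4|S|^3\theta)$.*

This implies both bounds of Soma et al. Their bound $O(c_{\max}^4|S|^5\theta)$ follows from $L\le c_{\max}:=\max_s c(s)$. Their bound $O(B^5|S|^4\theta)$ follows from $L\le B$. They use this convention tacitly when they count $O(B^3|S|^3)$ initial solutions, and it holds whenever all costs are at least $1$. Some such convention is necessary for any algorithm (Proposition 2.3). The approximation guarantee holds for arbitrary costs.

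Let $\chi_s$ be the unit vector of $s\in S$. The *blocks* of $z\in D$ are the vectors $z_s:=z(s)\chi_s$ for $s\in S$. We write

$$f(z\mid x):=f(x\vee z)-f(x).$$

Submodularity enters only through the following standard fact, which corresponds to Lemmas 2.2 and 2.3 of Soma et al. We prove it in Appendix B.

**Lemma 2.2.** *For $x,y,z\in D$ with $x\le y$, we have*

$$f(z\mid y)\le f(z\mid x), \tag{2}$$

$$f(z\mid x)\le\sum_{s\in S}f(z_s\mid x). \tag{3}$$

### 2.1. Greedy Algorithm with Two Guesses

The algorithm runs GREEDY (Algorithm 1) from every feasible vector with at most two nonzero coordinates, and returns the best result. A *raise* of $x$ is a feasible vector obtained by increasing exactly one coordinate of $x$, by any positive integer. Ties are broken arbitrarily.

> **Algorithm 1** GREEDY
>
> **Input:** a feasible vector $y$
>
> 1. Set $x:=y$.
> 2. While $x$ has a raise, replace $x$ by a raise $x'$ that maximizes the *density* $\dfrac{f(x')-f(x)}{w\cdot(x'-x)}$.
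> 3. Return $x$.

There are $O(L^2|S|^2)$ starting vectors, and each iteration compares at most $L|S|$ raises. Each iteration increases $\sum_s x(s)$ by at least $1$, so a run has at most $L|S|$ iterations. If all costs are at least $1$, then $L\le B$ and a run has at most $B$ iterations. This gives both time bounds of Theorem 2.1. The approximation guarantee is proved in Appendix A.

The procedure of Soma et al. keeps a list of increments and deletes those found to be infeasible. An infeasible increment stays infeasible as the solution grows, so the steps it accepts form a run of GREEDY. Their starting vectors include ours, and hence Appendix A also establishes the guarantee for their algorithm.

### 2.2. Dependence on the Scale of Costs

Rescaling $w$ turns any positive budget into $B=1$. A time bound in terms of $B$ therefore needs a convention such as $L\le B$. The next statement makes this precise, and is not used in the proof of Theorem 2.1.

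**Proposition 2.3.** *If arbitrarily small costs are allowed, no deterministic $(1-1/e)$-approximation algorithm makes a number of oracle calls bounded by a function of $B$ and $|S|$.*

## 3. Application to Budget Allocation

In the budget allocation problem, $S$ is a set of channels and $T$ is a set of customers. Each customer $v$ sees a set $\Gamma(v)\subseteq S$ of channels. The $i$th unit bought on channel $s$ influences each of its viewers independently with probability $p_s^{(i)}$. The objective is $f(b)=\sum_{v\in T}(1-q_v(b))$, where

$$q_v(b):=\prod_{s\in\Gamma(v)}\prod_{i=1}^{b(s)}\bigl(1-p_s^{(i)}\bigr).$$

This function is nonnegative and monotone, and Soma et al. observed that it is submodular. To check this, fix $x$ and $y$ and write $q_v=\alpha\beta$, where $\alpha$ collects the factors of the channels with $x(s)\le y(s)$. Then

$$q_v(x\vee y)+q_v(x\wedge y)-q_v(x)-q_v(y)=(\alpha(x)-\alpha(y))(\beta(y)-\beta(x))\ge0.$$

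For costs at least $1$, a feasible vector can be evaluated in $O(B|S||T|)$ time. Theorem 2.1 thus improves their bound $O(B^6|S|^5|T|)$ as follows.

**Corollary 3.1.** *Budget allocation with channel costs $w(s)\ge1$ admits a $(1-1/e)$-approximation in $O(B^5|S|^4|T|)$ time.*

## 4. Conclusion

We have proved the theorem of Soma et al. by approximating two parts of an optimal solution separately. Enumeration recovers $2/3$ of the value of its three most expensive blocks, and the greedy procedure recovers $1-1/e$ of the rest. The proof also explains the number of guesses: two is the least integer $p$ with $p/(p+1)\ge1-1/e$.

## A. Proof of Theorem 2.1

We begin with a run of GREEDY whose budget covers a target $t$ with room to spare for any one block of $t$. Afterwards we choose the starting vector and the target.

**Lemma A.1.** *Let $y,t\in D$ satisfy $w\cdot y+w\cdot t+w\cdot t_s\le B$ for every $s\in S$. Then GREEDY, started from $y$, returns a vector $b$ with*

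$$f(b)\ge f(y)+(1-1/e)\,f(t\mid y).$$

*Proof.* Put $g(x):=f(y\vee t)-f(x)$ and $W:=w\cdot t$. The claim is that $g(b)\le g(y)/e$. Suppose it fails. By monotonicity, every vector $x$ of the run then satisfies

$$g(x)>g(y)/e\ge0. \tag{4}$$

In particular $g(y)>0$, so $t\ne0$ and $W>0$. We show that each vector $x$ of the run with

$$g(x)\le e^{-w\cdot(x-y)/W}\,g(y) \tag{5}$$

is followed by another one. Since $y$ satisfies (5) and the run is finite, this is a contradiction.

By (4) and (5) we have $w\cdot(x-y)<W$. Hence $w\cdot x+w\cdot t_s\le B$, and $x\vee t_s$ is feasible for every $s$. Since $x\ge y$, monotonicity and (3) give

$$0<g(x)\le f(t\mid x)\le\sum_{s\in S}f(t_s\mid x). \tag{6}$$

So some $x\vee t_s$ is a raise of $x$, and GREEDY moves to a raise $x'$. Let $\delta\ge0$ be its density and $d:=w\cdot(x'-x)$ its added cost. Each $x\vee t_s$ is either $x$ itself or a raise of added cost at most $w\cdot t_s$, so $f(t_s\mid x)\le\delta\,(w\cdot t_s)$. Now (6) gives $g(x)\le\delta W$, and therefore

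$$g(x')=g(x)-\delta d\le(1-d/W)\,g(x)\le e^{-d/W}g(x).$$

Thus $x'$ satisfies (5). □

Let $b^*$ be an optimal solution. We may assume $|S|\ge3$, since coordinates of capacity zero can be added without affecting the algorithm. Let $u_1,u_2,u_3$ be the three blocks of $b^*$ of largest cost, with ties broken arbitrarily and zero blocks allowed. Put

$$h:=u_1+u_2+u_3,\qquad t:=b^*-h,$$

so that $b^*=h\vee t$. By (2),

$$\sum_{i=1}^3\bigl(f(h)-f(h-u_i)\bigr)\le f(u_1\mid0)+f(u_2\mid u_1)+f(u_3\mid u_1+u_2)=f(h)-f(0)\le f(h).$$

Hence, for some $i$, the vector $y:=h-u_i$ satisfies $f(y)\ge\frac23f(h)$. It is feasible and has at most two nonzero coordinates, so the algorithm runs GREEDY from it. No block of $t$ costs more than $u_i$, so for every $s\in S$,

$$w\cdot y+w\cdot t+w\cdot t_s\le w\cdot(y+t+u_i)=w\cdot b^*\le B.$$

By Lemma A.1, then (2) with $y\le h$, and finally $2/3>1-1/e$, the result $b$ of this run satisfies

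$$\begin{aligned}
f(b)&\ge f(y)+(1-1/e)\,f(t\mid y)\\
&\ge\tfrac23\,f(h)+(1-1/e)\,f(t\mid h)\\
&\ge(1-1/e)\bigl(f(h)+f(t\mid h)\bigr)=(1-1/e)\,f(b^*).
\end{aligned}$$

Together with the time bounds of Section 2.1, this proves Theorem 2.1. □

## B. Proof of Auxiliary Statements

### B.1. Proof of Lemma 2.2

*Proof.* The vectors $x\vee z$ and $y$ have join $y\vee z$, and their meet is at least $x$. Submodularity and monotonicity give $f(x\vee z)+f(y)\ge f(y\vee z)+f(x)$, which is (2). For (3), join the blocks of $z$ to $x$ one at a time. The gains sum to $f(z\mid x)$, and by (2) the gain of $z_s$ is at most $f(z_s\mid x)$. □

### B.2. Proof of Proposition 2.3

*Proof.* Take $S=\{1,2\}$, $B=1$, $c=(M,M)$ and $w=(1/M,1/M)$ for an integer $M\ge2$. For $a=1,\dots,M-1$, let

$$f_a(x):=\mathbf 1[x(1)\ge a]+\mathbf 1[x(2)\ge M-a].$$

Each $f_a$ is monotone, vanishes at $0$, and satisfies the submodular inequality with equality. The feasible vector $(a,M-a)$ has value $2$, and every other feasible vector has value at most $1<2(1-1/e)$. The algorithm must therefore return $M-1$ different vectors on these instances, which differ only in their oracles. Each call has at most three possible answers, so some instance requires at least $\log_3(M-1)$ calls. This is unbounded, although $B$ and $|S|$ are fixed. □
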